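# Risk Decrease in Model Predictive Control of Spreading Processes: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Wang, Zafar and Manchester on model predictive control (MPC) of spreading processes. The theorem asserts recursive feasibility, and strict decrease of a risk bound once the accumulated budget covers the cheapest stabilizing intervention. We show that the second assertion is false as stated. We then give a three-step proof of the theorem with a corrected time threshold, under the same assumptions and with a geometric rate. Three-node examples show that this threshold cannot be lowered by even one step in general. The original threshold is recovered if one convex constraint is added to each optimization.

## I. Introduction

Resources for containing an epidemic or a wildfire usually arrive over time. Somers and Manchester [2] planned their allocation by minimizing a linear upper bound on the discounted impact of an outbreak. Wang, Zafar and Manchester [1] applied this method in receding horizon. Their main result [1, Thm. 9] states that the controller remains feasible and that the risk bound strictly decreases from an explicit time $K$. The proof passes through propositions on Bellman equalities, strict monotonicity of optimal solutions, and full use of the budget. We know of no other proof or earlier correction.

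Optimality for a discounted cost does not by itself ensure stability [3]. A common remedy in MPC is to impose decrease as a constraint [4], and constraints of this kind are used for epidemics in [5], [6]. The controller of [1] has no such constraint.

Our aim was a simpler proof of [1, Thm. 9]. **With $K$ as computed in [1], that theorem is false, so we prove a corrected version.** The model, controller and assumptions are unchanged, and only the threshold is replaced. The proof writes the optimal cost as a series of nonnegative terms and compares such series term by term. It needs no resolvent identities, backward inductions or results from [1].

Several ingredients are known. Linear value and Lyapunov functions for positive systems are classical [7], and the telescoping of the Bellman inequalities appears in [2]. Full use of the budget was observed in [1, Prop. 4], and we reprove it by a single truncation. Comparison with the shifted plan is standard in MPC [8].

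Section II recalls the model. Section III states the results, Section IV proves the positive ones, and Section V constructs the counterexamples.

**Notation.** Inequalities and minima of vectors and matrices are entrywise. We write $\mathbf 1$ for the all-ones column and $\rho$ for the spectral radius. Time is $k=0,1,\dots$, and an empty matrix product is the identity.

## II. Problem Formulation

### A. Spreading Process

On a graph with nodes $1,\dots,n$, the infection probabilities obey

$$x_i(k+1)=A_{ii}(k)x_i(k)+(1-x_i(k))\sum_{j\ne i}A_{ij}(k)x_j(k).$$

Here $A_{ii}=1-h\delta_i$, $A_{ij}=h\beta_{ij}$ on edges, and all other entries vanish. The $\delta_i$ are recovery rates, the $\beta_{ij}$ are spreading rates, and $h>0$ is the step size.

As in [1], the state is taken to remain in $[0,1]^n$. This holds if $h\sum_j\beta_{ij}<1$ for each $i$, as in [2]. (The condition printed in [1] uses column sums. Our examples satisfy both.) The positive results use only the consequence

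$$0\le x(k+1)\le A(k)x(k). \tag{1}$$

### B. Intervention and Resource Model

Interventions are permanent and bounded:

$$\overline A=A(-1)\ge A(0)\ge A(1)\ge\dots\ge\underline A\ge0.$$

The bounds keep $\beta_{ij}>0$ on edges and $0<\delta_i<\overline\Delta_i$, for given constants $\overline\Delta_i\le1/h$. Moving from $A$ to $A'\le A$ costs

$$\Gamma(A,A')=\sum_{ij}\bigl[\phi_{ij}(A_{ij})-\phi_{ij}(A'_{ij})\bigr].$$

The sum runs over edges, where $\phi_{ij}(a)=W_{ij}\log a$, and diagonal entries, where $\phi_{ii}(a)=W_{ii}\log(a-1+h\overline\Delta_i)$. The weights $W_{ij}$ are positive. This is the resource model of [1] written in terms of matrix entries. Each $\phi_{ij}$ is continuous and strictly increasing, and the costs of successive moves add. The budget per step is $\overline\Gamma>0$.

### C. Controller

Fix a horizon $L\ge1$. A *plan* at time $k$ is a sequence $\mathbf A=(A_0,A_1,\dots)$, constant from index $L-1$ on, such that

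$$A_{\ell-1}\ge A_\ell\ge\underline A,\qquad \Gamma(A_{\ell-1},A_\ell)\le\overline\Gamma\qquad(\ell\ge0),$$

where $A_{-1}=A(k-1)$. Its *shift* is $S\mathbf A=(A_1,A_2,\dots)$.

Given a cost row $C>0$, a discount $\alpha\in(0,1]$ and $\epsilon>0$, the controller solves the optimal control problem (OCP)

$$\min_{\mathbf A,\,p}\ p_0\,(x(k)+\epsilon\mathbf 1)\quad\text{s.t.}\quad p_\ell\ge C+\alpha p_{\ell+1}A_\ell\quad(\ell\ge0). \tag{2}$$

Here $\mathbf A$ ranges over plans, and the row vectors $p_\ell\ge0$ are also constant from index $L-1$ on. The controller takes any optimal solution and applies $A(k)=A_0$. The *risk bound* is $\bar R(k)=p_0x(k)$, written $\bar R(x(k))$ in [1]. We denote the optimal value of (2) by $V(k)$.

## III. Closed-Loop Analysis

### A. The Original Statement

The hypotheses of [1] are the following.

**Assumption 1.** $\alpha\rho(\overline A)<1$.

**Assumption 2.** The set $\mathcal A=\{A:\underline A\le A\le\overline A,\ CA<C\}$ is nonempty.

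In terms of rates, $CA<C$ says that $\sum_i c_i\beta_{ij}<c_j\delta_j$ for all $j$.

Theorem 9 of [1] asserts recursive feasibility under Assumption 1. Under both assumptions, it asserts that $\bar R(k+1)<\bar R(k)$ whenever $x(k)\neq0$ and $k\ge K$, where

$$K=\lceil\Gamma_M/\overline\Gamma\rceil,\qquad \Gamma_M=\inf_{A\in\mathcal A}\Gamma(\overline A,A).$$

The infimum is printed as "lim inf" in [1], and is computed there by the minimization [1, (20)].

### B. The Sharp Threshold

Assumption 2 implies $\underline A\in\mathcal A$. Define

$$K^*=\lceil\Gamma^*/\overline\Gamma\rceil-1,\qquad \Gamma^*=\sup_{A\in\mathcal A}\Gamma(\overline A,A)=\Gamma(\overline A,\underline A).$$

**Theorem 3.** *Under Assumption 1, OCP (2) is feasible and attains its minimum at every step. If Assumption 2 also holds, then*

$$\bar R(k+1)\le\lambda\bar R(k)\qquad\text{for all }k\ge K^*,$$

*where $\lambda=\max_j(C\underline A)_j/c_j<1$. The decrease is strict whenever $x(k)\ne0$.*

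**Proposition 4.** *For every integer $N\ge2$ there is a three-node instance satisfying both assumptions, with $K=3$ and $K^*=N+2$, such that for every $L\ge1$ and every $\epsilon>0$,*

$$\bar R(N+2)>\bar R(N+1).$$

Thus the original statement fails, and no threshold depending only on $K$ can repair it. The increase occurs at $k=K^*-1$, so Theorem 3 is sharp.

**Remark 5.** One could instead read "lim inf" as a limit along $\mathcal A$ directed downward, although this disagrees with [1, (20)]. Its value is then $\Gamma^*$. Under that reading, Theorem 3 proves the whole statement of [1], with the decrease starting one step earlier.

### C. Decrease Before the Threshold

Two steps in the proof in [1] fail. The first infers $A(k)\in\mathcal A$ from $\Gamma(\overline A,A(k))>\Gamma_M$, although the resources may have been spent elsewhere. Proposition 4 exploits this.

The second is the first inequality in [1, (35)]. It treats the optimal plan as a minimizer of $p_0x$, whereas that plan minimizes $p_0(x+\epsilon\mathbf 1)$. The next two results show what membership in $\mathcal A$ does and does not imply.

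**Proposition 6.** *Let Assumption 1 hold, and suppose that $CA(k)\le\mu C$ with $\mu<1$. Then*

$$V(k+1)\le V(k)-(1-\mu)\bar R(k).$$

*If $L=1$, then also $\bar R(k+1)\le\mu\bar R(k)$.*

**Proposition 7.** *For $L=2$ and every $\epsilon>0$, there is a three-node instance satisfying both assumptions with $\overline A\in\mathcal A$, hence $K=0$, and $\bar R(1)>\bar R(0)$.*

### D. Recovering the Original Threshold

Since $(K+1)\overline\Gamma>\Gamma_M$, we can fix $\hat A\in\mathcal A$ with $\Gamma(\overline A,\hat A)\le(K+1)\overline\Gamma$. The cost of getting from $A$ to a matrix below $\hat A$ is

$$D(A)=\Gamma(A,\min\{A,\hat A\})=\sum_{ij}\max\{0,\ \phi_{ij}(A_{ij})-\phi_{ij}(\hat A_{ij})\}.$$

Let $\mathbf A^-$ be the plan chosen at time $k-1$, and add to (2) the constraint

$$\begin{cases}D(A_0)\le(K-k)\overline\Gamma,&k\le K,\\ p_0x(k)\le P(S\mathbf A^-)\,x(k),&k>K,\end{cases} \tag{3}$$

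where $P$ is the series (4) below. The second line is a decrease constraint in the spirit of [4].

**Proposition 8.** *Under both assumptions, OCP (2) with (3) has a solution at every step. Moreover, $\bar R(k+1)\le\mu\bar R(k)$ for all $k\ge K$, where $\mu=\max_j(C\hat A)_j/c_j<1$.*

The convex program of [1] uses $\log p_\ell$ and the allocated resources as variables. In these variables (3) is convex. Its first line bounds a sum of positive parts of affine functions, and its second bounds a nonnegative combination of exponentials.

## IV. Proofs

### A. Proof of Theorem 3

*a) Feasibility.* For a plan $\mathbf A$, set

$$P(\mathbf A)=\sum_{\ell\ge0}\alpha^\ell CA_{\ell-1}\cdots A_0=C+\alpha CA_0+\alpha^2CA_1A_0+\cdots. \tag{4}$$

This series is dominated by $\sum_\ell\alpha^\ell C\overline A^{\,\ell}$, which converges by Assumption 1. So $P$ is finite, continuous, and nondecreasing in every entry of the plan.

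The vectors $p_\ell=P(S^\ell\mathbf A)$ satisfy the constraints of (2) with equality. Conversely, iterating those constraints gives $p_0\ge P(\mathbf A)$. As $x(k)+\epsilon\mathbf 1>0$, every optimal solution has $p_0=P(\mathbf A)$, and (2) amounts to minimizing $P(\mathbf A)(x(k)+\epsilon\mathbf 1)$ over plans. The plans form a compact set containing the constant plan $A_\ell=A(k-1)$, so a minimizer exists.

*b) Saturation.* Suppose an optimal plan has $\Gamma(A_{-1},A_0)<\overline\Gamma$ and $(A_0)_{ij}>\underline A_{ij}$ for some $i,j$. Take $t$ slightly below $(A_0)_{ij}$, and replace $(A_\ell)_{ij}$ by $\min\{(A_\ell)_{ij},t\}$ for all $\ell\ge0$. The first move stays within budget. Later moves cost no more, since capping the values of $\phi_{ij}$ at $\phi_{ij}(t)$ does not enlarge their differences. No term of (4) increases, and the $j$th entry of $\alpha CA_0$ strictly decreases. This contradicts optimality.

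Hence every step either spends $\overline\Gamma$ or ends at $\underline A$. Since costs add, $A(k)=\underline A$ once $(k+1)\overline\Gamma\ge\Gamma^*$, that is, for $k\ge K^*$.

*c) Decrease.* For $k\ge K^*$ the optimal plan is therefore constantly $\underline A$, so $\bar R(k)=px(k)$ with $p=\sum_\ell\alpha^\ell C\underline A^\ell$. By (1) and $C\underline A\le\lambda C$,

$$\bar R(k+1)\le p\underline A\,x(k)=\sum_{\ell\ge0}\alpha^\ell(C\underline A)\underline A^\ell x(k)\le\lambda\bar R(k).$$

Finally, $\bar R(k)\ge Cx(k)>0$ if $x(k)\ne0$. ∎

### B. Proof of Proposition 6

Let $\mathbf A$ be the plan chosen at time $k$. Since $CA_\ell\le CA_0\le\mu C$, inequality (1) gives

$$P(S\mathbf A)\,x(k+1)\le\sum_{\ell\ge0}\alpha^\ell(CA_\ell)A_{\ell-1}\cdots A_0\,x(k)\le\mu\bar R(k). \tag{5}$$

The shift $S\mathbf A$ is a plan at time $k+1$, and $P(S\mathbf A)\le P(\mathbf A)$. Therefore

$$V(k+1)\le\mu\bar R(k)+\epsilon P(\mathbf A)\mathbf 1=V(k)-(1-\mu)\bar R(k).$$

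If $L=1$, every plan at time $k+1$ lies below $S\mathbf A=(A_0,A_0,\dots)$. So the left side of (5) bounds $\bar R(k+1)$. ∎

### C. Proof of Proposition 8

Constraint (3) is closed and is preserved when $p_0$ is lowered to $P(\mathbf A)$. By step a), a minimizer exists as soon as some plan satisfies (3).

For $k\le K$ we have $D(A(k-1))\le(K-k+1)\overline\Gamma$. This follows from the choice of $\hat A$ when $k=0$, and from the previous constraint otherwise. Move along the segment from $A(k-1)$ to $\min\{A(k-1),\hat A\}$ until $\overline\Gamma$ is spent or the endpoint is reached, and then stay there. This lowers $D$ by the amount spent, so the plan satisfies (3). For $k>K$, the plan $S\mathbf A^-$ satisfies (3).

The constraint at time $K$ forces $A(K)\le\hat A$. Hence $CA(k)\le\mu C$ for all $k\ge K$, and (5) holds. By (3), its left side bounds $\bar R(k+1)$. ∎

## V. Two Counterexamples

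Both examples have $h=\overline\Gamma=\overline\Delta_i=1$ and $W_{ij}=1/\log2$, so one unit of resource halves an entry. Only $A_{11}$ and $A_{32}$ can be changed. We write $u$ and $v$ for the total resources spent on these entries, and $(u_\ell,v_\ell)$ for a plan.

### A. Proof of Proposition 4

In this example the controller spends its first $N$ budgets on an isolated node, while the infection grows on the other two. Put

$$a(u)=10^{-6}2^{-u},\qquad \xi=a(1)a(2)\cdots a(N),\qquad \eta=\xi/10,$$

and take

$$A=\begin{bmatrix}a(u)&0&0\\0&0.89&0.9\\0&0.8\cdot2^{-v}&0.09\end{bmatrix},\qquad 0\le u\le N,\quad0\le v\le3,$$

$$C=[1,\eta,\eta],\qquad\alpha=0.01,\qquad x(0)=[1,\ 2^{-N-6},\ 0]^\top.$$

All column sums are below 2, so Assumption 1 holds. Also $CA\le2C$, so (4) gives

$$Cx(k)\le\bar R(k)\le Cx(k)/0.98. \tag{6}$$

We have $A\in\mathcal A$ exactly when $v>\log_2(80/11)\approx2.86$. Thus Assumption 2 holds and $K=3$. A sufficiently small margin in $CA<C$, as used in [1, (20)], leaves $K$ unchanged. Since $\Gamma^*=N+3$, we have $K^*=N+2$.

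*a) The allocation.* We claim that the controller applies $(u,v)=(k+1,0)$ at each time $k<N$. Assume this for all earlier times, so that $x_1(k)=a(1)\cdots a(k)$. By the saturation step in Section IV-A, an optimal plan has $u_0+v_0=k+1$ with $0\le v_0\le1$.

Suppose $v_0>0$, and put $t=2^{v_0}\in(1,2]$. The sequence

$$\bigl(\min\{u_\ell+v_0,N\},\ v_\ell-v_0\bigr)$$

is also a plan, since it starts at $(k+1,0)$ and its later increments are no larger than before. We compare the two objectives.

No term belonging to node 1 increases, and its term $\ell=1$ falls by

$$\alpha(t-1)\,a(k+1)\,(x_1(k)+\epsilon)\ \ge\ \frac{(t-1)\xi(1+\epsilon)}{100}.$$

The $\ell$th term belonging to nodes 2 and 3 was at most $2\eta(1+\epsilon)(2\alpha)^\ell$, and it is multiplied by at most $t^\ell$. Since $t^\ell-1\le2^\ell(t-1)$, these terms rise in total by at most

$$2\eta(1+\epsilon)(t-1)\sum_{\ell\ge1}(4\alpha)^\ell=\frac{(t-1)\xi(1+\epsilon)}{120}.$$

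The new plan is strictly better, a contradiction. This proves the claim.

From then on $u=N$ is at its bound. By the saturation step, the controller applies $v=1,2,3$ at times $N,N+1,N+2$.

*b) The increase.* Let $s=x_2+x_3$. The inequality $x_2\ge x_3$ persists, because it implies

$$x_2(k+1)\ge0.89\,x_2(k)\ge x_3(k+1).$$

For $k\le N+1$ we have $v\le2$ and $s(k)\le2^ks(0)\le1/32$. Hence, with the right sides evaluated at time $k$,

$$s(k+1)\ge1.09x_2+0.99x_3-1.1x_2x_3\ge1.04s-0.275s^2\ge1.03s.$$

Meanwhile,

$$x_1(N+1)=a(N)\xi=6.4\cdot10^{-4}\,\eta s(0)\le0.001\,\eta s(N+1).$$

Combining these estimates with (6) yields

$$\bar R(N+1)\le\frac{1.001}{0.98}\,\eta s(N+1)<1.03\,\eta s(N+1)\le\eta s(N+2)\le\bar R(N+2).\qquad∎$$

**Remark 9.** The failure also occurs on the complete graph. Fix $N$, $L$ and $\epsilon$, and give every missing edge a fixed rate $\sigma>0$. The objective is jointly continuous in $\sigma$, the state and the plan. Any plan can be approximated from a nearby starting allocation by using the same increments, truncated at the bounds. By induction on $k$, every subsequential limit of closed loops on $0\le k\le N+2$, as $\sigma\to0$, is therefore a closed loop of the example above. By compactness, the strict increase persists for small $\sigma$. The values of $K$ and $K^*$ are also unchanged for small $\sigma$.

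### B. Proof of Proposition 7

In this example the $\epsilon$-term makes the controller postpone an intervention it had planned. Fix $\epsilon>0$. For small $\theta>0$, take

$$A=\begin{bmatrix}\theta^22^{-u}&0&0\\0&\theta&1-2\theta\\0&(1-2\theta)2^{-v}&\theta\end{bmatrix},\qquad0\le u\le2,\quad0\le v\le1,$$

$$C=[\theta^{-3},1,1],\qquad\alpha=1/2,\qquad x(0)=[0,0,1]^\top.$$

Then $C\overline A<C$, so both assumptions hold and $K=0$. Whatever the controller does, $x(1)=[0,\,1-2\theta,\,\theta]^\top$.

Let $\theta\to0$. Uniformly over plans, node 1 contributes

$$\epsilon\theta^{-3}+\frac{\epsilon}{2\theta}\,2^{-u_0}+O(\theta)$$

to the objective, and nodes 2 and 3 contribute $O(1)$. An optimal $u_0$ is therefore within $O(\theta)$ of its largest available value. Thus $(u_0,v_0)\to(1,0)$ at time 0, and $(u_0,v_0)\to(2,0)$ at time 1.

Put $b=2^{-v_1}\in[\tfrac12,1]$. Summing (4) over the lower block gives, at both times,

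$$P_3=q(b)+o(1),\qquad P_2=1+\tfrac12q(b)+o(1),\qquad q(b)=\frac{1+\alpha}{1-\alpha^2b}=\frac6{4-b}.$$

Replacing $(u_1,v_1)$ by $(u_0,1)$ is feasible and changes the contribution of node 1 by only $O(\theta)$. Since $q$ is strictly increasing, optimality forces $b\to\frac12$. Consequently,

$$\bar R(0)\to q(\tfrac12)=\tfrac{12}7,\qquad\bar R(1)\to1+\tfrac12q(\tfrac12)=\tfrac{13}7.$$

Hence $\bar R(1)>\bar R(0)$ for all sufficiently small $\theta$. ∎
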